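# Minimum Distance Estimation in Random Coefficient Regression with Arbitrary and Adaptively Chosen Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the distribution of iid coefficients in a multivariate linear regression whose regressors may be nonrandom, dependent or chosen from past responses. For compactly supported coefficients, a multiscale minimum distance estimator is strongly consistent on the event that every nonzero homogeneous polynomial has a divergent sum of squares along the observed directions. Off this event, every estimator fails for almost every member of a fixed family of smooth densities. A companion criterion, necessary when the regressors are nonrandom, covers convolution-closed classes with a moment of some positive order. When the coefficients lie in a known ball and the observed directions avoid a fixed cap, as they do for bounded regressors, we determine the minimax Wasserstein risk of every finite design up to constants. Under adaptive sampling the estimator then matches, at all sample sizes at once, the minimax risk that the realized design would have if fixed in advance.

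*Key words and phrases.* Adaptive design, Radon transform, characteristic function, strong consistency, oracle inequality.

## 1. Introduction

The random coefficient regression model is

$$Y_i=A_i+X_iB_i,\qquad i\ge1, \tag{1.1}$$

where $Y_i,A_i\in R^p$, $B_i\in R^q$ and $X_i$ is a $p\times q$ matrix. The coefficients $Z_i=(A_i,B_i)$ have an unknown distribution $F$ on $R^d$, $d=p+q$. The problem is to estimate $F$ from $\{(Y_i,X_i):i\le n\}$.

Beran and Millar (1994) proved that a minimum distance estimator of $F$ is consistent. They assumed that the $X_i$ are iid and independent of the coefficients, that $F$ is supported in a known compact set, and that $\{x^*t:x\in\operatorname{supp}X_1\}$ contains an open set for each $t\ne0$. They also gave a variant for $p=q=1$ with an unbounded intercept.

Later work has sharpened this result for iid regressors. Masten (2018) and Gaillac and Gautier (2021) relaxed compact support to moment determinacy in the identification problem. The latter authors, and Botosaru and Powell (2026) for vector responses, showed that moments are identified exactly when no nonzero homogeneous polynomial vanishes on the observable directions. This condition comes from the Cramér–Wold theorems of Bélisle, Massé and Ransford (1997) and Cuesta-Albertos, Fraiman and Ransford (2007).

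Rates for the density of $F$ were obtained by Hoderlein, Klemelä and Mammen (2010), Holzmann and Meister (2020) and Gaillac and Gautier (2022). Lim, Ye and Han (2025) bounded the sliced Wasserstein error of a minimum distance estimator. Closest to our rate results is Cholaquidis (2026). For scalar responses and iid directions that leave an angular gap and satisfy a lower mass condition and a Remez inequality, he found the minimax Wasserstein rate $1/\log n$. In a related model, Jiang and Guntuboyina (2021) allow fixed designs when estimating conditional densities, but use a random design for the coefficient distribution.

These results about $F$ do not apply to trends, lagged responses or sequential experiments. The empirical distribution of such regressors may have no limit, or a limit under which $F$ is not identified. We replace the iid assumption on the regressors by the following.

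**(S)** There is a filtration $\{\mathcal G_i\}_{i\ge0}$ such that $X_i$ is $\mathcal G_{i-1}$-measurable, while $Z_i$ is $\mathcal G_i$-measurable, is independent of $\mathcal G_{i-1}$ and has distribution $F$.

Under (S) we answer two questions.

(a) *For which regressor sequences can $F$ be estimated?* For distributions determined by their moments, we give a condition on the realized sequence that is sufficient and, in the sense of Proposition 2.4, necessary. Convolution-closed classes with a moment of some positive order have their own criterion, which is necessary for nonrandom regressors.

(b) *How accurately?* Suppose $F$ lives in a known ball and the observed directions avoid a fixed cap. Then the minimax Wasserstein risk of any finite design has order $1/k_n$, where $k_n$ is the least degree of a polynomial that is small on the design. One estimator attains this order under every sampling rule. Without the cap, its error is bounded by a fixed power of the minimax risk.

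It is useful to compare regression with constant coefficients. For nonrandom regressors, least squares is strongly consistent when the smallest eigenvalue of the design matrix diverges [Lai, Robbins and Wei (1979); see Wu (1981) for nonlinear models]. Under feedback that is not enough, and Lai and Wei (1982) require the smallest eigenvalue to dominate the logarithm of the largest. No such extra condition appears here. Our criterion applies to a polynomial and also to all its powers, and the powers absorb the cost of adaptive sampling.

Section 2 defines the estimator and treats consistency. Section 3 gives the rates and Section 4 gives examples. Proofs are in Section 5.

## 2. Consistent nonparametric estimation

### 2.1. Definitions and consistency

Normalize the observations by setting

$$U_i=(I+X_iX_i^*)^{-1/2}[\,I\ \ X_i\,],\qquad V_i=(I+X_iX_i^*)^{-1/2}Y_i=U_iZ_i .$$

The $p\times d$ matrix $U_i$ has orthonormal rows, and its row space is $\{(t,X_i^*t):t\in R^p\}$. For a finite signed measure $\mu$, write $\phi_\mu$ for its Fourier transform and $U\mu$ for its image under $U$. Thus $\phi_{U\mu}(t)=\phi_\mu(U^*t)$.

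Let $Q$ be the probability on $R^p$ with density proportional to $(1+|t|)^{-p-1}$. As in Beran and Millar (1994), we use an $L_2$ norm on characteristic functions:

$$\|\nu\|_Q^2=\int|\phi_\nu|^2\,dQ,\qquad \rho_i(G,H)=\|U_i(G-H)\|_Q .$$

A *cell* $I$ of level $j(I)=j\ge1$ is a half-open dyadic cube of side $2^{-j}$ in $R^{pd}$ that meets $[-1,1]^{pd}$. There are at most $2^{(j+2)pd}$ cells of level $j$. Let $N_s(I)=\#\{i\le s:U_i\in I\}$, and define

$$D_n(G)=\max_{s\le n}\ \sup_{I:\,N_s(I)\ge1}\ \frac{\bigl\|\sum_{i\le s,\,U_i\in I}(\delta_{V_i}-U_iG)\bigr\|_Q}{\{N_s(I)[\,j(I)+\log N_s(I)]\}^{1/2}} . \tag{2.1}$$

Each cell is judged by its own sample size, so rarely visited directions retain their influence. Calibration by scale is familiar from multiscale testing [Dümbgen and Spokoiny (2001)]. The function $D_n$ is convex and increases with $n$. By the Cauchy–Schwarz inequality,

$$|D_n(G)-D_n(H)|^2\le\sum_{i\le n}\rho_i(G,H)^2, \tag{2.2}$$

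so $D_n$ is weakly continuous.

The model for $F$ is a class $\mathbf F=\bigcup_{l\ge1}\mathbf F_l$, where $\mathbf F_1\subset\mathbf F_2\subset\cdots$ are weakly compact sets of distributions. Put $J(G)=\min\{l:G\in\mathbf F_l\}$. If $\mathbf F$ is itself compact, take $J\equiv1$. The estimator $\hat F_n$ is any member of $\mathbf F$ such that

$$D_n(\hat F_n)+J(\hat F_n)\le\inf_{G\in\mathbf F}[D_n(G)+J(G)]+1 . \tag{2.3}$$

A measurable version is obtained by searching a countable set that is dense in each $\mathbf F_l$. The estimator uses no knowledge of how the regressors were chosen.

**PROPOSITION 2.1 (Limit points).** *Assume (S) and $F\in\mathbf F$. Almost surely, $\{\hat F_n\}$ lies in a compact subset of $\mathbf F$, and each of its weak limit points $G$ has these properties.*

*(a) $UG=UF$ whenever $U$ is the limit of a subsequence of $\{U_i\}$.*

*(b) If $F$ and $G$ have finite moments of some positive order, then $\sum_i\rho_i(F,G)^m<\infty$ for some $m$.*

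For iid regressors, every support point is almost surely a subsequential limit. Part (a) therefore gives strong consistency whenever $F$ is identified within $\mathbf F$. This covers both settings of Beran and Millar, for fixed $F$, after their class is closed. Part (b) applies even when the subsequential limits do not identify $F$.

Call $\mathbf F$ *admissible* if it is convex and closed under convolution, contains a distribution with a smooth compactly supported density, and each member has a finite moment of some positive order. Examples are:

- all compactly supported distributions;
- all distributions with an exponential moment;
- all distributions with a moment of some positive order, for which $\mathbf F_l=\{G:\int|z|^{1/l}dG\le l\}$;
- the members of any of these classes whose slopes are nonnegative.

**PROPOSITION 2.2 (Consistency in admissible classes).** *Let $\mathbf F$ be admissible, and consider the condition*

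$$\sum_{i\ge1}\rho_i(G,H)^2=\infty\quad\text{for all distinct }G,H\in\mathbf F. \tag{2.4}$$

*(a) Under (S), for every $F\in\mathbf F$, $\hat F_n\Rightarrow F$ almost surely on the event that (2.4) holds.*

*(b) If the regressors are nonrandom and (2.4) fails, no estimator is consistent in probability at every $F\in\mathbf F$.*

### 2.2. A polynomial criterion

When moments determine $F$, the criterion becomes explicit. A *form* is a real homogeneous polynomial on $R^d$ of degree $k\ge1$. Define

$$\|P\|=\max_{|\xi|=1}|P(\xi)|,\qquad |P|_i=\max_{|t|=1}|P(U_i^*t)|,$$

$$\lambda_n(k)=\min\Bigl\{\sum_{i\le n}|P|_i^2:\ \deg P=k,\ \|P\|=1\Bigr\}.$$

Multiplying $P$ by $\langle\theta,\cdot\rangle$, where $\theta$ maximizes $|P|$ on the unit sphere, shows that $\lambda_n(k)$ is nonincreasing in $k$. Let

$$\mathcal E=\Bigl\{\sum_{i\ge1}|P|_i^2=\infty\text{ for every nonzero form }P\Bigr\}. \tag{2.5}$$

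By Dini's theorem, $\mathcal E$ is the event that $\lambda_n(k)\to\infty$ for every $k$.

**PROPOSITION 2.3 (Consistency of $\hat F_n$).** *Assume (S), and suppose $F$ has all moments and is determined by them.*

*(a) If $F\in\mathbf F$ and every member of $\mathbf F$ has all moments, then $\hat F_n\Rightarrow F$ almost surely on $\mathcal E$.*

*(b) There is a single estimator, using no class $\mathbf F$, that converges weakly to every such $F$ almost surely on $\mathcal E$.*

For the converse, a *sampling rule* specifies $X_i$ as a measurable function of the earlier observations and an auxiliary variable $\omega$. The variable $\omega$ is independent of the coefficients, and its law does not depend on $F$. Estimators may use both the rule and $\omega$. Let $K$ be the closed unit ball of $R^d$.

**PROPOSITION 2.4 (Necessity).** *There is a prior $\Pi$ on the distributions with $C^\infty$ densities supported in $K$ such that, for every sampling rule and every estimator $\tilde F_n$,*

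$$\Pr{}_F\bigl(\tilde F_n\Rightarrow F\text{ and }\mathcal E\text{ fails}\bigr)=0\quad\text{for }\Pi\text{-almost every }F.$$

*If the regressors are nonrandom and $\mathcal E$ fails, no estimator is consistent in probability at all of these distributions.*

Thus, for $\Pi$-almost every $F$, the estimator of Proposition 2.3 converges on almost every sample path on which a competitor does.

## 3. Rates of convergence

In this section $\mathbf F$ is the set of all distributions on $K$. Any other known ball reduces to $K$ by shifting and rescaling the responses. Let $W$ be the Wasserstein distance of order 1. For nonrandom regressors $x_1,\dots,x_n$, the minimax risk is

$$R(x_1,\dots,x_n)=\inf_{\tilde F}\sup_{F\in\mathbf F}E_F\,W(\tilde F,F).$$

Write $R_n=R(X_1,\dots,X_n)$. This is the best risk available had the realized design been fixed beforehand. Define

$$k_n=\min\{k\ge1:\lambda_n(k)\le1\}. \tag{3.1}$$

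A product of $n$ linear forms can vanish on all $n$ row spaces, so $k_n\le n$.

**PROPOSITION 3.1 (Lower bound).** *There is $c=c(p,q)>0$ such that, for every design and all $n,k\ge1$,*

$$R_n\ge\frac{c}{k\,[1+\lambda_n(k)]^{1/2}} .$$

The matching upper bound uses a gap condition:

$$|U_ie|\le\beta\quad\text{for all }i,\text{ for some unit vector }e\in R^d\text{ and a constant }0<\beta<1. \tag{3.2}$$

If one fixed column of $X_i$ has norm at most $b$ for all $i$, then (3.2) holds with $\beta=b(1+b^2)^{-1/2}$. It also holds when $p=q=1$ and $X_i\ge0$.

**PROPOSITION 3.2 (Oracle inequality).** *Assume (S), and let $F$ be any distribution on $K$.*

*(a) Suppose (3.2) holds. There are constants $c,C>0$ depending only on $p,q,\beta$, and a random variable $\Lambda$ with $E\Lambda\le C$, such that almost surely, for all $n$,*

$$\frac c{k_n}\le R_n\le\frac C{k_n}\qquad\text{and}\qquad W(\hat F_n,F)\le\Lambda R_n .$$

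*(b) Without (3.2), there are $\gamma,C>0$ depending only on $p,q$, and a random variable $\Lambda$ with $E\Lambda\le C$, such that almost surely $W(\hat F_n,F)\le\Lambda R_n^\gamma$ for all $n$.*

The constants in (a) are the same for all designs with a given gap. No density, mass condition or Remez inequality is imposed on the design. Since the bound holds for all $n$ at once, it also holds at data-dependent stopping times.

**REMARKS.** (a) It suffices to minimize $D_n$ over uniform distributions on $n$ points of $K$, with ties allowed. Indeed, if $G'$ is the empirical distribution of $n$ draws from $G$, then $E\sum_{i\le n}\rho_i(G,G')^2\le1$. By (2.2), the restricted minimizer satisfies (2.3). This is Maurey's sampling argument, and it supports the choice of $n$ atoms suggested heuristically by Beran and Millar.

(b) We do not claim that $\hat F_n$ attains the minimax order when (3.2) fails.

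## 4. Examples

**EXAMPLE 1 (Trends).** Let $p=q=1$, and let nonrandom $x_i>0$ increase to infinity. The matrices $U_i$ have a single limit, which identifies only the distribution of $B$.

For a nonzero form $P$ of degree $k$, $|P|_i=|P(1,x_i)|(1+x_i^2)^{-k/2}$. This has order $x_i^{-l}$ for some $0\le l\le k$, and every such $l$ occurs. Hence $\mathcal E$ holds exactly when $\sum x_i^{-m}=\infty$ for all $m$. By monotonicity, this is equivalent to

$$\liminf_{n\to\infty}\frac{\log x_n}{\log n}=0 .$$

So no power trend $x_i=i^a$, $a>0$, permits consistent estimation of all distributions on $K$, while a logarithmic trend does.

For $x_i=\log(i+1)$ the minimax risk has exact order $\log\log n/\log n$. To see this, put $\ell=\log n$ and take $n$ large. The form $\xi_1^k$, with the sum split at $x_i=\ell^{1/2}$, gives

$$\lambda_n(k)\le e^{\sqrt\ell}(1+\log^22)^{-k}+n\ell^{-k}.$$

This is below 1 for $k=\lceil2\ell/\log\ell\rceil$.

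Conversely, let $k\le\ell/(10\log\ell)$. Choose $k+1$ unit intervals in $[\ell/2,\ell]$ at mutual distance at least 1. Each contains at least $n^{1/2}$ design points. In each, select the point minimizing $|P|_i$. Lagrange interpolation at the selected points gives $\|P\|\le(k+1)(1+\ell^2)^k\max|P|_i$, the maximum being over those points. Therefore

$$\lambda_n(k)\ge n^{1/2}(k+1)^{-2}(1+\ell^2)^{-2k}>1 .$$

Thus $k_n$ has order $\ell/\log\ell$, and Proposition 3.2 applies.

**EXAMPLE 2 (Occasional randomization).** Let $F$ be supported in $K$ and let the regressors be bounded by a constant. At certain trials, $X_i$ is the next member of an iid sequence that is uniform on $[-1,1]^{pq}$ and independent of the coefficients. The timing of these trials and all other regressors may depend on the past. If the number $M_n$ of randomized trials tends to infinity, however slowly, then

$$W(\hat F_n,F)=O(1/\log M_n)\quad\text{almost surely}.$$

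The estimator is not told which trials were randomized.

To verify this, note that the vectors $(t,x^*t)$ with $x\in[-1,1]^{pq}$ fill the cone $\{(t,s):|s|\le|t|\}$. Let $\|P\|=1$ and $\deg P=k$. By (5.2) below, $|P(t,x^*t)|\ge C^{-k}$ for some $|t|\le1$ and some $x$ in the cube. The gradient in $x$ is at most $C^k$. After enlarging $C$, it follows that $|P|_i\ge C^{-k}$ whenever $X_i$ lies in a certain subcube of side $C^{-k}$. Almost surely, the first $M$ uniform matrices have discrepancy $O(M^{-1/3})$ over subcubes [Kiefer (1961)]. So $\lambda_n(k)>1$ for $k\le c\log M_n$ and large $n$, which gives the claim.

The original estimator does not share this property. Suppose all regressors other than the randomized ones are zero, and $M_n=o(n^{1/2})$. Replacing the fitted slopes by zero changes the characteristic function criterion of Beran and Millar by at most $2M_n/n$. Their definition is therefore met by an estimator that always sets $B=0$.

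**EXAMPLE 3 (Heavy tails).** Let $\mathbf F$ consist of all distributions with a moment of some positive order. Then (2.4) holds exactly when the row spaces of the subsequential limits of $\{U_i\}$ cover $R^d$.

If they do, then for $G\ne H$ some limit $U$ has $UG\ne UH$, so $\rho_i(G,H)$ does not tend to zero. If they do not, some symmetric open set misses the row space of $U_i$ for all large $i$. Take a nonzero real Schwartz function with Fourier transform supported in that set, and add a small multiple of it to a multivariate Cauchy density. The two densities have $\rho_i=0$ for all large $i$.

## 5. Proofs

Constants $c,C$ may change from line to line. We use two elementary inequalities.

First, let $\psi$ be a smooth function on $R^p$ supported in $\{|y|\le2S\}$, $S\ge1$, whose derivatives of orders $0,\dots,p$ are bounded by $M$. Since $p+1\le2p$, Parseval's identity and the Cauchy–Schwarz inequality give

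$$\Bigl|\int\psi\,d\nu\Bigr|\le CMS^{p/2}\|\nu\|_Q . \tag{5.1}$$

Second, if $P$ has degree $k$ and $K'\subset K$ is a ball of radius $\varepsilon$, then

$$\|P\|\le(4/\varepsilon)^k\max_{K'}|P|. \tag{5.2}$$

This is Chebyshev's growth bound for polynomials, applied along lines through the center of $K'$.

**LEMMA 5.1.** *Under (S), $D_\infty(F)=\sup_nD_n(F)$ satisfies $\Pr(D_\infty(F)>u)\le Ce^{-u^2/16}$, with $C=C(p,q)$.*

**PROOF.** Fix a cell $I$, and let $\tau_l$ be the time of the $l$th visit of $\{U_i\}$ to $I$. Because $\{\tau_l=i\}\in\mathcal G_{i-1}$, the terms

$$1\{\tau_l<\infty\}(\delta_{V_{\tau_l}}-U_{\tau_l}F),\qquad l\ge1,$$

identified with their Fourier transforms, are martingale differences in $L_2(Q)$ of norm at most 2. By Theorem 3.5 of Pinelis (1994), a sum of $N$ such differences has norm at least $y$ with probability at most $2e^{-y^2/(8N)}$. Hence

$$\Pr(D_\infty(F)>u)\le\sum_{j\ge1}\sum_{N\ge1}2^{(j+2)pd+1}e^{-u^2(j+\log N)/8}.$$

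For $u$ beyond a constant this is at most $Ce^{-u^2/16}$. Enlarging $C$ covers the remaining $u$. □

**LEMMA 5.2.** *Let $0<r\le1/4$ and $\int|z|^rd(F+G)\le M$. Suppose $D_n(F)\le L$ and $D_n(G)\le L$, where $L\ge1$. Then*

$$\sum_{i\le n}\rho_i(F,G)^{2m}\le CL^4,$$

*where the integer $m\ge1$ depends only on $p,q,r$, and $C$ only on $p,q,r,M$.*

**PROOF.** Put $\mu=F-G$. We have $|e^{ia}-e^{ib}|\le2|a-b|^r$ and $\int|t|^{2r}dQ<\infty$. So there is $C_0\ge2$ such that $\|U\mu-U'\mu\|_Q\le C_02^{-jr}$ whenever $U,U'$ lie in one cell of level $j$.

Let $I$ be a cell of level $j$, with $N=N_n(I)\ge1$. Subtracting the sums in (2.1) for $F$ and $G$ gives

$$\Bigl\|\frac1N\sum_{i\le n,\,U_i\in I}U_i\mu\Bigr\|_Q\le2L\Bigl(\frac{j+\log N}N\Bigr)^{1/2}\le2L(2j)^{1/2}N^{-1/4}. \tag{5.3}$$

If one of these $N$ indices has $\rho_i(F,G)>2C_02^{-jr}$, the left side exceeds $C_02^{-jr}$. This forces $N\le4L^4j^22^j$. Summing over the cells of level $j$,

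$$\#\{i\le n:\rho_i(F,G)>2C_02^{-jr}\}\le CL^42^{j(pd+3)}.$$

Since $\rho_i\le2$, summation over $j$ proves the lemma when $2mr>pd+3$. □

**PROOF OF PROPOSITION 2.1.** By Lemma 5.1, $L=D_\infty(F)+J(F)+1$ is almost surely finite. By (2.3), $D_n(\hat F_n)+J(\hat F_n)\le L$ for every $n$. Thus all $\hat F_n$ lie in one $\mathbf F_l$. Monotonicity in $n$ and continuity of $D_s$ show that every limit point $G$ has $D_s(G)\le L$ for all $s$. Part (b) now follows from Lemma 5.2.

For (a), at every level some cell whose closure contains $U$ is visited infinitely often. By (5.3), which uses no moments, the average of $U_i(F-G)$ over that cell tends to zero. The map $U'\mapsto U'(F-G)$ is continuous in $\|\cdot\|_Q$ by dominated convergence. Letting the level tend to infinity gives $U(F-G)=0$. □

**PROOF OF PROPOSITION 2.2.** Write $\|\cdot\|_{\rm var}$ for the variation norm. We claim that if $G\ne H$ belong to $\mathbf F$ and $\sum\rho_i(G,H)^m<\infty$ for some $m$, then there are distinct $G',H'\in\mathbf F$ with

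$$\sum_i\|U_i(G'-H')\|_{\rm var}<\infty. \tag{5.4}$$

The proof splits a convolution power into its even and odd terms, a device used for a particular pair of measures by Cholaquidis (2026).

Let $\kappa\in\mathbf F$ have a smooth compactly supported density, and put $\nu=(G-H)*\kappa$ and $\rho_i=\rho_i(G,H)$. Since $\phi_\kappa$ decays rapidly and $|U_i^*t|=|t|$, the density of $U_i\nu$ has $L_2$ norm at most $C\rho_i$. If $G$ and $H$ have moments of order $r$, then for all $S>0$,

$$\|U_i\nu\|_{\rm var}\le C(S^{p/2}\rho_i+S^{-r}).$$

Optimizing gives $\|U_i\nu\|_{\rm var}\le C\rho_i^a$ with $a=2r/(p+2r)$.

Choose an integer $k\ge m/a$. The binomial expansion gives $\nu^{*k}=2^{k-1}(G'-H')$, where $G'$ and $H'$ are mixtures of convolutions of $G,H,\kappa$. They belong to $\mathbf F$. They are distinct because the analytic function $\phi_\kappa$ vanishes on no open set. Finally, $\|U_i\nu^{*k}\|_{\rm var}\le(C\rho_i^a)^k$, which proves (5.4).

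For (a), a limit point $G\ne F$ would yield (5.4), by Proposition 2.1(b). As $\rho_i(G',H')\le\min\{2,\|U_i(G'-H')\|_{\rm var}\}$, this contradicts (2.4).

For (b), apply the claim with $m=2$, and replace $H'$ by $(1-\varepsilon)G'+\varepsilon H'$. For small $\varepsilon>0$ the sum in (5.4) is below 1. The laws of the sample under these two distinct distributions then differ by less than $1/2$ on every event, for every $n$. No estimator can be consistent at both. □

**PROOF OF PROPOSITION 2.3.** Suppose $F$ and a limit point $G$ have moments of order $k+1$. Put

$$P(\xi)=\int\langle\xi,z\rangle^k\,d(F-G)(z).$$

For $|t|=1$, apply (5.1) to $\langle t,y\rangle^k\chi(y/S)$, where $\chi$ is a smooth cutoff equal to 1 on the unit ball and 0 outside the ball of radius 2. The moment of order $k+1$ bounds the remainder, so

$$|P|_i\le C[S^{k+p/2}\rho_i(F,G)+S^{-1}],\qquad S\ge1.$$

Hence $|P|_i\le C\rho_i(F,G)^a$ for some $a>0$. By Proposition 2.1(b),

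$$\sum_i|P^l|_i^2=\sum_i|P|_i^{2l}<\infty$$

for large $l$. On $\mathcal E$ this forces $P=0$, so $F$ and $G$ have the same moments of order $k$. Part (a) follows.

For (b), fix $k$ and use the classes $\mathbf F_l=\{G:\int|z|^{k+1}dG\le l\}$. The resulting estimators have almost surely bounded moments of order $k+1$. By uniform integrability and the preceding paragraph, their moments of order $k$ converge to those of $F$ on $\mathcal E$. Doing this for each $k$ gives estimators $\hat m_{\alpha,n}$ of all mixed moments. Now minimize, to within $1/n$,

$$\sum_\alpha2^{-|\alpha|}\min\Bigl\{1,\Bigl|\int z^\alpha dG-\hat m_{\alpha,n}\Bigr|\Bigr\}$$

over finitely supported $G$ with rational atoms and masses. Such $G$ approximate any finite set of moments of $F$. The infimum is therefore at most the value at $F$, which tends to zero on $\mathcal E$. All moments of the minimizer converge to those of $F$, and determinacy gives weak convergence. □

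For the two lower bounds, fix a smooth probability density $f_0$ supported in $K$, with $f_0\ge c_0>0$ on $\{|z|\le3/4\}$. Fix also a smooth probability density $g$ supported in $\{|z|\le1/4\}$. Integration over the kernel of $U$ shows that

$$f\ge c_0/2\text{ on }\{|z|\le3/4\}\quad\Longrightarrow\quad Uf\ge c\text{ on }\{|y|\le1/2\}, \tag{5.5}$$

for every density $f$ and every $U$ with orthonormal rows.

**PROOF OF PROPOSITION 2.4.** We use the perturbations $P(\partial)g$ of the Cramér–Wold literature, and an information bound related to the van Trees inequality [Gill and Levit (1995)].

Give the forms of degree $k$ a Euclidean norm $|\cdot|$. Let $\Pi$ be the law of

$$f=f_0+\sum_{k\ge1}P_k(\partial)g,$$

where the $P_k$ are independent and $P_k$ has density $\pi_k\propto(r_k^2-|P|^2)_+^3$. Choose $r_k$ so small that the derivatives of orders $0,\dots,k$ of $P_k(\partial)g$ are bounded by $c_02^{-k-1}$. Then $f$ is a smooth probability density on $K$ to which (5.5) applies.

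Fix $k$ and condition on all $P_l$ with $l\ne k$. Write $P=P_k$, and $F_P$ for the coefficient distribution. Constants may now depend on $k$. The density $u_i(y,P)$ of $U_iF_P$ is affine in $P$. Its derivative in the direction of a form $h$ is the density $v_i(y,h)$ of the image of $h(\partial)g$. This vanishes for $|y|>1/4$, and Fourier inversion gives

$$|v_i(y,h)|\le C\int|h(U_i^*t)|\,|\phi_g(U_i^*t)|\,dt\le C|h|_i .$$

The sampling rule contributes no factor involving $P$ to the likelihood. So the posterior density after $n$ observations is

$$\pi^n(P)\propto\pi_k(P)\prod_{i\le n}u_i(V_i,P).$$

Given the data, choose $h$ with $|h|=1$ and $\sum_{i\le n}|h|_i^2\le C\lambda_n(k)$. By (5.5),

$$-\partial_h^2\log\pi^n(P)\le\Gamma(P)+C\lambda_n(k),$$

where $\Gamma$ is the norm of the Hessian of $\log\pi_k$. It has finite prior mean, because $\Gamma(P)\le C(r_k^2-|P|^2)^{-2}$. Let $\Gamma_n$ be its posterior mean.

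The density $\pi^n$ is $C^2$ with compact support, so $\int\partial_h^2\pi^n=0$. Consequently,

$$\Bigl(\int|\partial_h\pi^n|\Bigr)^2\le\int\frac{(\partial_h\pi^n)^2}{\pi^n}=-\int\pi^n\,\partial_h^2\log\pi^n\le\Gamma_n+C\lambda_n(k).$$

The posterior density of $\langle P,h\rangle$ is bounded by $\int|\partial_h\pi^n|$. Every ball of radius $\varepsilon$ thus has posterior probability at most $2\varepsilon[\Gamma_n+C\lambda_n(k)]^{1/2}$. Taking expectations, we find for any estimator $\tilde P_n$ and any $M$ that

$$\Pr\bigl(|\tilde P_n-P|\le\varepsilon,\ \lambda_n(k)\le M\bigr)\le2\varepsilon(E\Gamma+CM)^{1/2}. \tag{5.6}$$

Fatou's lemma, followed by $\varepsilon\to0$, gives $\Pr(\tilde P_n\to P,\ \sup_n\lambda_n(k)\le M)=0$.

The map $P\mapsto F_P$ is continuous and one-to-one on the compact support of $\pi_k$. Let $\tilde P_n$ minimize, to within $1/n$, the Prokhorov distance between $F_P$ and $\tilde F_n$. Then $\tilde F_n\Rightarrow F_P$ implies $\tilde P_n\to P$. Integrate over the other $P_l$, and take the union over integers $k$ and $M$, to obtain the first assertion.

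For nonrandom regressors with $\sup_n\lambda_n(k)\le M$, consistency in probability would make the left side of (5.6) tend to 1. This is impossible for small $\varepsilon$. □

**PROOF OF PROPOSITION 3.1.** Let $P$ attain $\lambda_n(k)$, and choose a unit vector $\theta$ with $|P(\theta)|=1$. Put $\xi_0=2\pi k\theta$ and

$$\Phi(\xi)=P(\xi)\left[\frac{\sin(|\xi|/(4k))}{|\xi|}\right]^k .$$

For real $\xi\ne0$, $|\Phi(\xi)|\le|P(\xi/|\xi|)|\le1$. Also $\Phi(0)=0$ and $|\Phi(\xi_0)|=1$.

The bracket is even in $|\xi|$, so $\Phi$ extends to an entire function. Since $|\operatorname{Im}(\sum\zeta_l^2)^{1/2}|\le|\operatorname{Im}\zeta|$, the extension is bounded by a polynomial times $e^{|\operatorname{Im}\zeta|/4}$. By the Paley–Wiener–Schwartz theorem, $\Phi$ is the Fourier transform of a distribution supported in $\{|z|\le1/4\}$. Hence

$$\phi_h(\xi)=\Phi(\xi)\,\phi_g(\xi-\xi_0)$$

defines a smooth function $h$ supported in $\{|z|\le1/2\}$, with integral zero.

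Fourier inversion gives $|h|\le C$. The density of $U_ih$ vanishes for $|y|>1/2$ and is bounded by

$$C|P|_i\int|\phi_g(U_i^*t-\xi_0)|\,dt\le C|P|_i ,$$

because $|U_i^*t-\xi_0|\ge|t-U_i\xi_0|$. These constants do not depend on $k$. Either the real or the imaginary part of $h$, call it $h_1$, has $|\phi_{h_1}(\xi_0)|\ge1/2$, and it obeys the same bounds.

Let $F_0$ and $F_1$ have densities $f_0$ and $f_0+\varepsilon h_1$, where $\varepsilon=c[1+\lambda_n(k)]^{-1/2}$ and $c$ is small. Both are probability distributions on $K$. By (5.5),

$$\sum_{i\le n}\chi^2(U_iF_1,U_iF_0)\le C\varepsilon^2\lambda_n(k)\le\tfrac12 .$$

By Pinsker's inequality, the two laws of the sample differ by at most $1/2$ on every event. Le Cam's two-point bound gives $R_n\ge W(F_0,F_1)/4$. Finally,

$$W(F_0,F_1)\ge\frac{|\phi_{F_1}(\xi_0)-\phi_{F_0}(\xi_0)|}{|\xi_0|}\ge\frac{\varepsilon}{4\pi k}.\qquad\square$$

The next lemma turns a Wasserstein discrepancy into a form. Its first step is a standard smoothing argument, used in this problem by Cholaquidis (2026). Its second uses Chebyshev ridge polynomials, which are classical in tomography [Logan and Shepp (1975)].

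**LEMMA 5.3.** *Let $F,G$ be distributions on $K$ with $w=W(F,G)>0$. There is a form $P$ of degree at most $C/w$, with $\|P\|=1$, such that*

$$|P|_i\le Cw^{-a}\rho_i(F,G)\quad\text{for all }i.$$

*Here $a=d+2+2p$ and $C=C(p,q)$.*

**PROOF.** Put $\mu=F-G$ and note that $w\le2$. By duality there is a 1-Lipschitz $\psi$ with $\psi(0)=0$ and $\int\psi\,d\mu=w$. Truncating it at $\pm\min\{1,(2-|z|)_+\}$ preserves these properties and bounds its $L_1$ norm.

Let $\eta$ be a Schwartz probability density whose Fourier transform is supported in $K$. Convolve $\psi$ with $S^d\eta(S\,\cdot)$. This changes $\psi$ uniformly by at most $C/S$. Taking $S=C'/w$ and using Fourier inversion,

$$w/2\le CS^d\max_{|\xi|\le S}|\phi_\mu(\xi)|.$$

So $|\phi_\mu(s\theta)|\ge cw^{d+1}$ for some unit vector $\theta$ and some $0\le s\le S$.

On $[-1,1]$, the Jacobi–Anger expansion in Chebyshev polynomials reads $e^{isy}=\sum_ja_jT_j(y)$, where $|a_j|\le2\min\{1,(s/2)^j/j!\}$. In particular, $|a_j|\le2^{1-j}$ for $j\ge3S$. For a large constant $C''$, the terms with $j>C''/w$ therefore contribute at most $cw^{d+1}/2$ to $\phi_\mu(s\theta)$. The term $j=0$ contributes nothing. Hence some $1\le j\le C''/w$ satisfies

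$$\Bigl|\int T_j(\langle\theta,z\rangle)\,d\mu(z)\Bigr|\ge cw^{d+2}.$$

Because $T_j$ has the parity of $j$,

$$P_0(\xi)=\int|\xi|^jT_j(\langle\xi,z\rangle/|\xi|)\,d\mu(z)$$

is a form of degree $j$, and $\|P_0\|\ge cw^{d+2}$. For $|t|=1$,

$$P_0(U_i^*t)=\int T_j(\langle t,y\rangle)\,d(U_i\mu)(y),$$

and $U_i\mu$ is supported in $\{|y|\le1\}$.

On $[-1-j^{-2},1+j^{-2}]$, $T_j$ is bounded by an absolute constant. By Markov's inequality for polynomials, its $l$th derivative there is at most $Cj^{2l}$, for $l\le p$. Multiply the integrand by a smooth cutoff that equals 1 for $|y|\le1$ and 0 for $|y|\ge1+j^{-2}$, with derivatives of order $l$ at most $Cj^{2l}$. Then (5.1) gives $|P_0|_i\le Cj^{2p}\rho_i(F,G)$. Take $P=P_0/\|P_0\|$. □

**PROOF OF PROPOSITION 3.2.** Put $L=D_\infty(F)+1$. Then $EL\le C$ by Lemma 5.1, and both $D_n(F)$ and $D_n(\hat F_n)$ are at most $L$ for all $n$. The rest of the argument is deterministic.

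Fix $n$ and suppose $w=W(\hat F_n,F)>0$. Take $P$ from Lemma 5.3, and $m$ from Lemma 5.2 with $r=1/4$. The form $P^m$ has norm 1 and degree at most $k=\lceil C/w\rceil$. Since $\lambda_n$ is nonincreasing,

$$\lambda_n(k)\le\sum_{i\le n}|P|_i^{2m}\le CL^4w^{-2am}. \tag{5.7}$$

Proposition 3.1 now gives $R_n\ge cL^{-2}w^{1+am}$. This proves (b), with $\gamma=1/(1+am)\le1/2$ and $\Lambda=CL$.

For (a), assume (3.2) and put $\beta'=(1+\beta)/2$. Let $P_1$ attain $\lambda_n(k)$. The set $\{\xi\in K:\langle\xi,e\rangle\ge\beta'|\xi|\}$ contains a ball whose radius depends only on $\beta$. By (5.2) and homogeneity, there is a unit vector $\theta$ with $\langle\theta,e\rangle\ge\beta'$ and $|P_1(\theta)|\ge C^{-k}$. The form $P_2(\xi)=P_1(\xi)\langle\xi,e\rangle^l$ therefore satisfies

$$\|P_2\|\ge C^{-k}(\beta')^l,\qquad|P_2|_i\le\beta^l|P_1|_i .$$

It follows that

$$\lambda_n(k+l)\le C^{2k}(\beta/\beta')^{2l}\lambda_n(k).$$

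By (5.7), the right side is at most 1 once $l\ge C(w^{-1}+\log L)$. Thus $k_n\le C(w^{-1}+\log L)$. Since $w\le2$,

$$W(\hat F_n,F)\le\frac{C(1+\log L)}{k_n}\quad\text{for all }n. \tag{5.8}$$

Apply (5.8) to a nonrandom design, continued by repeating its last point, and take expectations. This gives $R_n\le C/k_n$. Proposition 3.1 with $k=k_n$ gives $R_n\ge c/k_n$. Combining this lower bound with (5.8) completes the proof, with $\Lambda=C(1+\log L)$. □
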